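# The Optimal Rate of Uncoupled Learning of Least-Norm Nash Equilibria from Noisy Payoffs under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The payoff-based algorithm of Tatarenko and Kamgarpour converges to the least-norm Nash equilibrium of a monotone game. We determine how far its speed can be improved. We consider compact action sets and a game mapping that is Lipschitz and monotone on the whole space and obeys an error bound with known exponent $q\in(0,1]$. As in their work, players may sample outside their action sets. With new parameters, the algorithm has error $O(t^{-q/(6+4q)})$. We construct three-player games showing that, with noisy payoffs, no uncoupled procedure has a better worst-case order. The same holds with exact payoffs and five players for uncoupled procedures that draw every action from a density. The obstacle is the combination of equilibrium selection and lack of communication. With noisy payoffs and a known horizon, the optimal exponent rises to $q/(6+2q)$ if players can exchange messages, and to $q/(3+q)$ if any equilibrium will do.

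## I. Introduction

A monotone game can have a continuum of Nash equilibria, so the outcome of learning is predictable only if the learning rule selects one of them. Tatarenko and Kamgarpour [1] showed that selection is possible when each player observes nothing but her own cost values. Their algorithm combines Gaussian sampling with the iterative Tikhonov regularization of [2], and converges to the equilibrium of least norm. They give no rate. Later extensions to feasible sampling [3] and, with gradient information, to nonlinear coupling constraints [4] also prove convergence to this equilibrium without a rate.

Payoff-based rates are known when the equilibrium is unique, in particular for strongly monotone games [5], [6], including those with linear coupling constraints [7]. The rates in [8] require curvature of the costs or concern a gap function. For matrix games, Fiegel et al. [9] prove a $t^{-1/4}$ lower bound on the last-iterate gap, which arises because convergent play limits exploration. For convex minimization, error bounds have been used to estimate the distance of the Tikhonov path from the least-norm solution [10]. To our knowledge, no earlier lower bound measures the cost of *selecting* an equilibrium from payoffs.

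Our contributions are as follows. First, under an error bound with exponent $q$ and the other assumptions of Section II, we show that the algorithm of [1] attains the rate $t^{-q/(6+4q)}$. Second, as our main result, we prove a matching worst-case lower bound for all uncoupled procedures with noisy payoffs. It allows unlimited memory, shared randomness, and signaling through actions. It extends to exact payoffs for procedures that, like the one in [1], sample from densities. Third, we find the optimal exponents when players can communicate, or need only approach the equilibrium set. For noisy payoffs, at least three players and a known horizon, the exponents are:

| Target | Procedures | Optimal exponent | $q=1$ |
|---|---|---|---|
| Least-norm equilibrium | uncoupled | $q/(6+4q)$ | $1/10$ |
| Least-norm equilibrium | communicating | $q/(6+2q)$ | $1/8$ |
| Equilibrium set | either | $q/(3+q)$ | $1/4$ |

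The bounds match up to logarithms in the second row and up to constants in the others. The value $1/4$ is familiar from strongly convex zeroth-order optimization [11].

The lower bounds use Le Cam's two-point method [12] with uniformly close costs, as in [11]. They also use the observation of Hart and Mas-Colell [13] that uncoupled players cannot react directly to a change in another player's cost. The new ingredient is a pair of monotone games in which the player who can tell the games apart has almost no influence on the costs of the players who need to know.

**Notations.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathrm{Proj}_X$ for the projection onto $X$. A mapping $M$ is *monotone* if $(M(x)-M(y),x-y)\ge0$ for all $x,y$. The set $SOL(X,M)$ consists of the $y\in X$ with $(M(y),x-y)\ge0$ for all $x\in X$. The letter $C$ denotes constants that depend only on the parameters $N,d,q,K$ below.

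## II. Problem Formulation

Consider $N$ players with action sets $A_i\subset\mathbb R^d$ and costs $J_i:\mathbb R^n\to\mathbb R$, where $n=Nd$. Let $A=A_1\times\dots\times A_N$, and let $M=(\nabla_{x^i}J_i)_{i=1}^N$ be the game mapping. Fix $K\ge1$ and $q\in(0,1]$.

**Assumption 1.** Each $A_i$ is nonempty, convex and compact, and $\|a\|\le K$ on $A$. Each $J_i$ is continuously differentiable, convex in $x^i$, and satisfies $|J_i(x)|\le K(1+\|x\|^2)$.

**Assumption 2.** The mapping $M$ is monotone and $K$-Lipschitz on $\mathbb R^n$.

The Nash equilibria then form the nonempty, convex, compact set $S=SOL(A,M)$ [14]. Let $a^*$ be its element of least norm, and let $\mathrm{dist}(x)$ be the distance from $x$ to $S$.

**Assumption 3.** For all $e\in\mathbb R^n$ and $a\in SOL(A,M+e)$, we have $\mathrm{dist}(a)\le K\|e\|^q$.

For a suitable $K$, this error bound holds with $q=1$ if $M$ is affine and $A$ is a polytope. By the Łojasiewicz inequality, it holds with some $q$ if $M$ and $A$ are semialgebraic (see [14, Ch. 6]).

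Let $\mathcal G(q,K)$ be the class of games satisfying Assumptions 1–3. Compared with [1], we add compactness, monotonicity outside $A$ and the error bound, and we allow quadratic growth.

In round $t$, player $i$ plays $x^i(t)\in\mathbb R^d$ and observes
$$\hat J_i(t)=J_i(x(t))+\xi_i(t).$$
Payoffs are *exact* if $\xi_i(t)=0$, as in [1]. They are *noisy* if the $\xi_i(t)$ are independent with a common density $f$ of mean zero, variance at most one, and finite Fisher information. The last condition means that $\sqrt f$ is absolutely continuous and $I_f=4\int((\sqrt f)')^2<\infty$. Standard Gaussian noise is an example.

**Definition 1.** In an *uncoupled* procedure, the players draw their actions independently. Each uses a law determined by her own past actions and observations and by a random seed shared by all. The procedure is *diffuse* if all these laws have densities. In a *communicating* procedure, the laws may depend on the past of all players. Any procedure may depend on the action sets, $q$, $K$, the noise law and a horizon $T$.

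## III. The Payoff-Based Algorithm and Its Optimality

Given a state $\mu\in A$ and an anchor $w$, consider the following step. Player $i$ draws a standard normal $z^i\in\mathbb R^d$, plays $x^i=\mu^i+\sigma z^i$, and sets
$$\mu^i_+=\mathrm{Proj}_{A_i}\Big[\mu^i-\beta\Big(\hat J_i\frac{z^i}{\sigma}+\lambda(\mu^i-w^i)\Big)\Big].\tag{1}$$
The algorithm of [1] repeats (1) with $w=0$, $\lambda=\epsilon(t)$, $\sigma=\sigma(t)$ and $\beta=\gamma(t)\sigma^2(t)$.

Let $y_\lambda(w)$ be the unique element of $SOL(A,M+\lambda(\cdot-w))$. The next lemma shows that sampling contributes an error of order $\beta\sigma^2$, where the analysis in [1] has $\beta\sigma$.

**Lemma 1.** Let Assumptions 1–2 hold. Let $\sigma,\lambda\in(0,1]$, $\beta>0$, $w\in[-K,K]^n$ and $y=y_\lambda(w)$. With exact or noisy payoffs,
$$\mathrm E\|\mu_+-y\|^2\le(1-2\beta\lambda)\|\mu-y\|^2+C(\beta\sigma^2+\beta^2/\sigma^2).$$

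*Proof.* Let $F=(\hat J_iz^i/\sigma)_{i=1}^N$. Gaussian integration by parts gives $\mathrm EF=\mathrm EM(\mu+\sigma z)$. Monotonicity between $\mu+\sigma z$ and $y$, together with $\mathrm Ez=0$, gives
$$(\mathrm EF-M(y),\mu-y)\ge-\sigma\,\mathrm E\big(M(\mu+\sigma z)-M(\mu),z\big)\ge-nK\sigma^2.$$
Adding $(M(y)+\lambda(y-w),\mu-y)\ge0$, we obtain
$$(\mathrm EF+\lambda(\mu-w),\mu-y)\ge\lambda\|\mu-y\|^2-nK\sigma^2.$$
Assumption 1 gives $\mathrm E\|F+\lambda(\mu-w)\|^2\le C/\sigma^2$. Since the projection is nonexpansive, expanding the square proves the claim. ∎

Throughout, put
$$\alpha=\frac{q}{6+4q}.$$

**Theorem 1.** Run the algorithm of [1] from any $\mu(1)\in A$ with
$$\gamma(t)=\sigma^2(t)=t^{-(1+q)/(3+2q)},\qquad\epsilon(t)=t^{-1/(3+2q)}.$$
In every game in $\mathcal G(q,K)$, with exact or noisy payoffs,
$$\mathrm E\|x(t)-a^*\|^2\le Ct^{-2\alpha}\quad\text{for all }t\ge1.$$
Moreover, $\|x(t)-a^*\|=O(t^{-\alpha}\log t)$ almost surely.

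These parameters violate the condition $\sum_t\gamma^2(t)<\infty$ of [1]. Our main result shows that the order they attain is optimal.

**Theorem 2.** There is an absolute constant $K_0$ with the following property. Let $q\in(0,1]$, $K\ge K_0$, $d=1$ and $A_i=[-2,2]$. Consider any uncoupled procedure, and suppose that either

a) $N=3$ and payoffs are noisy, or

b) $N=5$, payoffs are exact, and the procedure is diffuse.

Then for every $T\ge1$, some game in $\mathcal G(q,K)$ has
$$\Pr\{\|x(T)-a^*\|\ge cT^{-\alpha}\}\ge1/4.$$
Here $c>0$ depends only on $I_f$ in a) and is absolute in b). The game also satisfies Assumptions 1–5 of [1].

**Theorem 3.** Let payoffs be noisy and $T\ge2$.

a) There is a communicating procedure, in which each player broadcasts at most $C\log^{n+2}T$ real numbers, such that every game in $\mathcal G(q,K)$ has
$$\mathrm E\|x(T)-a^*\|\le C\big(T^{-1}\log^{n+2}T\big)^{q/(6+2q)}.$$

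b) There is an uncoupled procedure such that every game in $\mathcal G(q,K)$ has
$$\mathrm E\,\mathrm{dist}(x(T))\le CT^{-q/(3+q)}.$$

c) Let $N=3$, $d=1$, $A_i=[-2,2]$ and $K\ge K_0$. For every communicating procedure, each of the events
$$\|x(T)-a^*\|\ge cT^{-q/(6+2q)},\qquad\mathrm{dist}(x(T))\ge cT^{-q/(3+q)}$$
has probability at least $1/4$ in some game in $\mathcal G(q,K)$. Here $c>0$ depends only on $I_f$.

**Remark 1.** The lower bounds are minimax statements: the hard game depends on $T$. They extend to larger $N$ and $d$, with $K_0$ depending on $n$, by letting each extra coordinate add half its square to its owner's cost.

## IV. Analysis

### A. Rate of the Algorithm

We need a finer estimate of the motion of the Tikhonov path than the one used in [1], [2]. Write $y_\epsilon=y_\epsilon(0)$.

**Lemma 2.** Under Assumptions 1–3, for $\epsilon>\epsilon'>0$,
$$\|y_\epsilon-a^*\|^2\le\|a^*\|^2-\|y_\epsilon\|^2\le C\epsilon^q,\tag{2}$$
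$$(\epsilon+\epsilon')\|y_{\epsilon'}-y_\epsilon\|^2\le(\epsilon-\epsilon')\big(\|y_{\epsilon'}\|^2-\|y_\epsilon\|^2\big).\tag{3}$$

*Proof.* Adding the two variational inequalities and using monotonicity gives
$$(\epsilon y_\epsilon-\epsilon'y_{\epsilon'},y_{\epsilon'}-y_\epsilon)\ge0,$$
which rearranges to (3). The same argument with $\epsilon'=0$ and $a^*$ in place of $y_{\epsilon'}$ gives the first inequality in (2).

Let $a=\mathrm{Proj}_Sy_\epsilon$. Assumption 3 with $e=\epsilon y_\epsilon$ gives $\|a-y_\epsilon\|\le C\epsilon^q$. Hence
$$\|a^*\|^2-\|y_\epsilon\|^2\le\|a\|^2-\|y_\epsilon\|^2\le2K\|a-y_\epsilon\|\le C\epsilon^q.\qquad∎$$

*Proof of Theorem 1.* The parameters satisfy
$$\beta\epsilon=1/t,\qquad\beta\sigma^2=\beta^2/\sigma^2=t^{-1-2\alpha},\qquad\epsilon^q=t^{-2\alpha},\qquad\sigma\le t^{-\alpha}.$$
Put $y(t)=y_{\epsilon(t)}$ and $g(t)=\|y(t+1)\|^2-\|y(t)\|^2$. Since $1-\epsilon(t+1)/\epsilon(t)\le1/(t+1)$, Lemma 2 gives
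$$(t+1)\|y(t+1)-y(t)\|^2\le g(t),\qquad\sum_{k\ge t}g(k)\le Ct^{-2\alpha}.\tag{4}$$

Let $V_t=\|\mu(t)-y(t)\|^2$, and let $\mathcal F_t$ be the history before round $t$. By Young's inequality and (4),
$$V_{t+1}\le(1+1/t)\|\mu(t+1)-y(t)\|^2+g(t).$$
Lemma 1 and $(1+1/t)(1-2/t)\le1-1/t$ now yield
$$\mathrm E[V_{t+1}\mid\mathcal F_t]\le(1-1/t)V_t+Ct^{-1-2\alpha}+g(t).\tag{5}$$
Multiply by $t$, take expectations and sum. By (4),
$$T\,\mathrm EV_{T+1}\le C\sum_{t\le T}t^{-2\alpha}+\sum_{t\le T}\sum_{k=t}^Tg(k)\le CT^{1-2\alpha}.$$
Together with (2) and $x(t)=\mu(t)+\sigma(t)z(t)$, this proves the mean-square bound.

For $t\ge2$, put $\kappa_t=t^{2\alpha}/\log^2t$. Then $\kappa_{t+1}(1-1/t)\le\kappa_t$. Summing over dyadic blocks and using (4) shows that
$$\sum_t\kappa_{t+1}\big(t^{-1-2\alpha}+g(t)\big)<\infty.$$
By (5) and Theorem 4 in the Appendix, $\kappa_tV_t$ is almost surely bounded. Finally, $\|z(t)\|=O(\log t)$ almost surely by the Borel–Cantelli lemma. ∎

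### B. Construction of the Hard Games

The equilibrium sets of our two main games are the two diagonals of a thin rectangle, and their least-norm points lie at opposite ends. The game mappings agree outside a small neighborhood of the rectangle.

Fix $\delta\in(0,1/5]$ and put
$$r=\sqrt\delta,\qquad\nu=\delta^{1/q},\qquad h=\sqrt{\nu\delta}.$$
Then $\nu\le h\le\delta\le r<1/2$. We use one of two orthonormal frames of $\mathbb R^3$:

- *Aligned:* $e_s=(1,0,0)$, $e_u=(0,1,1)/\sqrt2$, $e_v=(0,1,-1)/\sqrt2$.
- *Oblique:* $e_s=(1,2,2)/3$, $e_u=(2,1,-2)/3$, $e_v=(2,-2,1)/3$.

Write
$$x=(1+s)e_s+ue_u+ve_v,\qquad Z=(s/\delta,\,u/r).$$
We also use one of two choices of planar sets $Y^\pm\subset B$:

- *Type I:* $B=[-\frac12,\frac12]^2$ and $Y^\pm=\{(\mp\tau,\tau):|\tau|\le\frac12\}$.
- *Type II:* $B=[-\frac12,\frac12]\times\{0\}$ and $Y^\pm=\{(\pm\frac12,0)\}$.

Theorem 2 needs only Type I in the aligned frame. Define
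$$R=\{x:Z\in B,\ v=0\},\qquad S^\pm=\{x:Z\in Y^\pm,\ v=0\},$$
$$W(x)=x-\mathrm{Proj}_Rx,\qquad\omega(x)=\sin\big(\min\{\|W(x)\|/h,\ \pi/2\}\big).$$
For $p\in\mathbb R^2$, let $Hp=\nu p_1e_s+\nu rp_2e_u$.

The cube $U=\{x:|s|,|u|,|v|\le5\}$ contains $A=[-2,2]^3$. On $U$, put
$$M^0(x)=W(x)+HZ.$$
Each frame component of $M^0$ is a nondecreasing function of the corresponding frame coordinate alone. Extend these three functions by constants outside $[-5,5]$. This makes $M^0$ bounded, continuous and monotone on $\mathbb R^3$. Now set
$$M^\pm(x)=M^0(x)-\big(1-\omega^2(x)\big)\,H\,\mathrm{Proj}_{Y^\pm}Z,\tag{6}$$
$$J_i^\bullet(x)=\int_0^{x^i}M_i^\bullet(\tau,x^{-i})\,d\tau,\qquad\bullet\in\{+,-,0\}.\tag{7}$$
Let $\Gamma^\pm$ be the game with costs $J_i^\pm$. Its game mapping is $M^\pm$.

**Lemma 3.** The mappings $M^\pm$ are monotone and $4$-Lipschitz on $\mathbb R^3$.

*Proof.* Take two points of $U$. Let $\Delta$ denote the difference of a quantity at these points, and let a bar denote its average. Write $P=\mathrm{Proj}_{Y^\pm}Z$ and $\chi=1-\omega^2$. Then
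$$\Delta(\chi P)=\bar\chi\Delta P+\bar P\Delta\chi,\qquad\|\Delta P\|\le\|\Delta Z\|,\qquad\|\bar P\|\le1,$$
$$1-\bar\chi\ge\bar\omega^2,\qquad|\Delta\chi|=2\bar\omega|\Delta\omega|\le2\bar\omega\|\Delta W\|/h.$$
The scaling gives $(Hp,\Delta x)=h^2(p,\Delta Z)$ for every $p$. Firm nonexpansiveness of $W$ gives $(\Delta W,\Delta x)\ge\|\Delta W\|^2$. Therefore
$$
\begin{aligned}
(\Delta M^\pm,\Delta x)&\ge\|\Delta W\|^2+h^2\bar\omega^2\|\Delta Z\|^2-2h\bar\omega\|\Delta W\|\|\Delta Z\|\\
&=\big(\|\Delta W\|-h\bar\omega\|\Delta Z\|\big)^2\ge0.
\end{aligned}
$$

The last term of (6) is supported within distance $\pi h/2$ of $R$, hence in the interior of $U$. Thus $M^\pm$ is monotone near every point of $\mathbb R^3$. Subdividing a segment gives global monotonicity.

Finally, $M^0$ is $2$-Lipschitz and $x\mapsto HP$ is $1$-Lipschitz, because $\nu\le\delta$. The function $\chi$ is $(1/h)$-Lipschitz, and $\|HP\|\le\nu\le h$. The Lipschitz constant of $M^\pm$ is therefore at most $4$. ∎

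**Lemma 4.** For an absolute $K_0$, the games $\Gamma^\pm$ belong to $\mathcal G(q,K_0)$, their costs grow at most linearly, and their equilibrium sets are $S^\pm$.

The proof is in Appendix B. Lemmas 3 and 4 also give Assumptions 1–5 of [1].

For Type I, $S^\pm$ is the segment $s=\mp ru$, $|u|\le r/2$, $v=0$. Along its line, $\|x\|^2=(1\mp ru)^2+u^2$ is minimized at $u=\pm r/(1+r^2)$, which lies beyond the segment. Hence
$$\text{the least-norm equilibrium of }\Gamma^\pm\text{ has }u=\pm r/2.\tag{8}$$

**Lemma 5.** In the aligned frame, $J_2^0$ and $J_3^0$ do not depend on $x^1$, and $|J_i^\pm-J_i^0|\le2\nu rh$ on $\mathbb R^3$ for $i=2,3$. In the oblique frame, $|J_i^\pm-J_i^0|\le10\nu h$ on $\mathbb R^3$ for $i=1,2,3$.

*Proof.* In the aligned frame, $M_2^0$ and $M_3^0$ depend only on $(u,v)$, hence only on $(x^2,x^3)$.

The difference $M^\pm-M^0$ vanishes outside the slab $|v|\le\pi h/2$. If $(e_v)_i\ne0$, the line of integration in (7) meets this slab in length at most $\pi h/|(e_v)_i|$. In the aligned frame with $i=2,3$, this length is $\sqrt2\pi h$, and $|M_i^\pm-M_i^0|\le\nu r/(2\sqrt2)$. In the oblique frame, the length is at most $3\pi h$, and $|M_i^\pm-M_i^0|\le\nu$. ∎

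### C. Proofs of the Lower Bounds

*Proof of Theorem 2 a).* Use Type I in the aligned frame, with $\delta=c_0T^{-q/(3+2q)}$ and $c_0\le1/5$. Put $\eta=2\nu rh$. Then
$$\eta^2T=4\delta^{(3+2q)/q}T\le4c_0^5.$$
Choose $c_0$, depending only on $I_f$, so that $\eta\sqrt{I_fT}\le1/8$.

Let $\mathbb P^\pm$ be the law of play in $\Gamma^\pm$. Let $\mathbb Q^\pm$ be its law when the costs are $(J_1^\pm,J_2^0,J_3^0)$. These auxiliary games need not be monotone. By Lemma 5 and Lemma 7 in the Appendix, $\mathbb P^\pm$ and $\mathbb Q^\pm$ are within $1/8$ in total variation up to round $T$.

Under $\mathbb Q^\pm$, the observations of players 2 and 3 depend only on their own two actions and their noise. Since the procedure is uncoupled,
$$u(T)=\big(x^2(T)+x^3(T)\big)/\sqrt2$$
has the same law under $\mathbb Q^+$ and $\mathbb Q^-$. Consequently,
$$\mathbb P^+\{u(T)\le0\}+\mathbb P^-\{u(T)\ge0\}\ge3/4.$$
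One of these probabilities is at least $3/8$. By (8), on the corresponding event,
$$\|x(T)-a^*\|\ge r/2=\tfrac12\sqrt{c_0}\,T^{-\alpha}.\qquad∎$$

**Remark 2.** This proof remains valid if player 1 has exact payoffs, and even if she is told which game is being played.

*Proof of Theorem 2 b).* We let the sampling of two additional players generate the noise.

Take $f(\tau)=\cos^2(\pi\tau/2)$ on $[-1,1]$, for which $I_f=\pi^2$, and take the games of part a) for this $f$. The quantile function of $f$ is smooth on $(0,1)$. Choose a smooth $1$-periodic function $\psi$, with $|\psi|\le1$, that agrees with it on $[\frac1{100T},1-\frac1{100T}]$. For an integer $k$, give the five players the costs
$$J_1^\pm,\qquad J_2^\pm+\psi(2^kx^4),\qquad J_3^\pm+\psi(2^kx^5),\qquad\tfrac12(x^4)^2,\qquad\tfrac12(x^5)^2.$$
Continue the last two costs affinely outside $[-2,2]$, so that growth remains linear. The terms $\psi$ are bounded and do not enter the game mapping. Hence all assumptions hold, with an absolute $K_0$ independent of $k$.

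Given the seed, players 4 and 5 evolve on their own, with a law independent of $k$ and of the sign. Since the procedure is diffuse, their first $2T$ actions form a vector $X$ with a density.

As $k\to\infty$, the law of $2^kX\bmod1$ tends in total variation to the uniform law on $[0,1)^{2T}$. This is Poincaré's method of arbitrary functions. For a density that is constant on the cells of a dyadic grid, the law is exactly uniform for large $k$, and such densities approximate every density in $L^1$. By dominated convergence, the convergence also holds jointly with the seed.

Fix $k$ so that this distance is at most $1/20$. Under the uniform law, some coordinate falls outside $[\frac1{100T},1-\frac1{100T}]$ with probability at most $1/25$. Thus, jointly with the seed, the $2T$ added terms are within $1/20+1/25<1/8$ in total variation of independent draws from $f$.

The play of players 1–3 is therefore within $1/8$ of their play in the three-player game with noise for players 2 and 3. By part a) and Remark 2, the required event has probability at least $3/8-1/8=1/4$ for one of the signs. ∎

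*Proof of Theorem 3 c).* Use the oblique frame, with $\delta=c_0T^{-q/(3+q)}$ and $\eta=10\nu h$. Then
$$\eta^2T=100\,\delta^{(3+q)/q}T\le100c_0^4.$$
For small $c_0$, Lemmas 5 and 7 place the laws of play in both $\Gamma^+$ and $\Gamma^-$ within $1/8$ of the law for the costs $(J_1^0,J_2^0,J_3^0)$.

For Type I, testing the sign of $u(T)$ as above gives an error of at least $r/2$ with probability at least $3/8$ in one game. For Type II, the unique equilibrium has $s=\pm\delta/2$. Testing the sign of $s(T)$ gives $\mathrm{dist}(x(T))\ge\delta/2$ with probability at least $3/8$ in one game. ∎

### D. Faster Procedures

Both procedures of Theorem 3 use step (1) to evaluate a proximal point.

**Lemma 6.** Let Assumptions 1–3 hold. Let $\delta\in(0,1]$, $\lambda=\delta^{1/q-1}$, $w\in[-K,K]^n$, $y=y_\lambda(w)$ and $\rho=\|w-y\|$. Then
$$\mathrm{dist}(y)^2+\rho^2\le\mathrm{dist}(w)^2,\qquad\mathrm{dist}(w)+\delta\le(1+K)(\rho+\delta).\tag{9}$$
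Moreover, $m=\lceil\delta^{-(3+q)/q}\rceil+1$ steps of (1) produce $\hat y\in A$ with $\mathrm E\|\hat y-y\|^2\le C\delta^2$.

*Proof.* For $a\in S$, monotonicity gives $(w-y,y-a)\ge0$. Hence $\|y-a\|^2+\rho^2\le\|w-a\|^2$, which proves the first inequality. Assumption 3 gives
$$\mathrm{dist}(y)\le K(\lambda\rho)^q=K\delta^{1-q}\rho^q\le K(\delta+\rho),$$
which proves the second.

Starting from a fixed point of $A$, use $\sigma^2=\lambda\delta^2$ and $\beta=1/(\lambda k)$ in step $k$. Let $E_k$ be the mean squared distance to $y$ before that step. Since $m\ge\lambda^{-3}\delta^{-4}$, Lemma 1 gives
$$E_{k+1}\le(1-2/k)E_k+C\delta^2(1/k+m/k^2).$$
Multiplying by $k(k-1)$ and summing over $2\le k\le m$ gives $E_{m+1}\le C\delta^2$. ∎

*Proof of Theorem 3 b).* We use an inexact proximal point method [15]. Put $\theta=(1-\frac1{2(1+K)^2})^{1/2}$. By (9),
$$\rho^2\ge(1-\theta^2)\,\mathrm{dist}(w)^2-\delta^2,\qquad\text{so}\qquad\mathrm{dist}(y)\le\theta\,\mathrm{dist}(w)+\delta.$$

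Fix $\vartheta\in(\theta,1)$ and $w_0\in A$. Let $w_{k+1}$ be the output of Lemma 6 for $w=w_k$ and $\delta=\vartheta^k$. Each player needs only her own component of $w_k$, so the procedure is uncoupled. We have
$$\mathrm E\,\mathrm{dist}(w_{k+1})\le\theta\,\mathrm E\,\mathrm{dist}(w_k)+C\vartheta^k,$$
and therefore $\mathrm E\,\mathrm{dist}(w_k)\le C\vartheta^k$. Computing $w_k$ takes at most $C\vartheta^{-k(3+q)/q}$ rounds. Playing the last completed $w_k$ in round $T$ gives the claim. ∎

*Proof of Theorem 3 a).* Fix $\delta\in(0,1]$. We first estimate $\mathrm{dist}(w)+\delta$ within a constant factor.

After a run of Lemma 6, each player broadcasts $\|w^i-\hat y^i\|^2$, so all players know $\|w-\hat y\|$. For a constant $C_1$, this number is within $C_1\delta$ of $\rho$ with probability at least $3/4$. The median $\hat\rho$ of $C\log(2/\delta)$ independent runs has this accuracy except with probability $\delta^2$. In that case, (9) gives
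$$\mathrm{dist}(w)+\delta\le(1+K)\big(\hat\rho+(C_1+1)\delta\big)\le\Lambda\big(\mathrm{dist}(w)+\delta\big),$$
where $\Lambda=(1+K)(2C_1+1)$.

Suppose for now that all estimates are accurate. For $\tau\in[0,K]$, the players can then evaluate, within a factor $\Lambda$, the convex $2$-Lipschitz function
$$\Phi_\tau(w)=\delta+\mathrm{dist}(w)+\max\{\|w\|-\tau,0\}.$$
They apply Lemma 8 in the Appendix, and *accept* $\tau$ if the smallest answer is at most $3^n\Lambda\delta$.

Every $\tau\ge\|a^*\|$ is accepted, since then $\min\Phi_\tau=\delta$. Bisection on $[0,K]$ therefore keeps its lower end at most $\|a^*\|$ and its upper end accepted. After $C\log(2/\delta)$ steps, it yields an accepted $\tau\le\|a^*\|+\delta$. The corresponding point $w$ satisfies
$$\mathrm{dist}(w)\le C\delta,\qquad\|w\|\le\|a^*\|+C\delta.$$
For $a=\mathrm{Proj}_Sw$, the optimality of $a^*$ gives $\|a-a^*\|^2\le\|a\|^2-\|a^*\|^2\le C\delta$. Thus $\|w-a^*\|\le C\sqrt\delta$. The players play $w$ in round $T$, or play $0$ if nothing was accepted.

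At most $C\log^{n+1}(2/\delta)$ points are queried. Inaccurate estimates therefore add at most $C\delta^2\log^{n+1}(2/\delta)\le C\sqrt\delta$ to the expected error. The procedure uses at most $C\log^{n+2}(2/\delta)$ broadcasts per player and $C\delta^{-(3+q)/q}\log^{n+2}(2/\delta)$ rounds. Take $\delta$ to be a sufficiently large constant times $(T^{-1}\log^{n+2}T)^{q/(3+q)}$. If this exceeds one, the claim is trivial. ∎

## V. Conclusions

On the class $\mathcal G(q,K)$, with noisy payoffs and at least three players, the algorithm of Tatarenko and Kamgarpour has the optimal worst-case order among all uncoupled procedures once its parameters are chosen as in Theorem 1. Memory and signaling through actions cannot improve the exponent, whereas polylogarithmically many messages can. We do not determine the optimal rates for two players, for sampling confined to $A$, or for a fixed game as $t\to\infty$.

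## References

[1] T. Tatarenko and M. Kamgarpour, "Learning Nash equilibria in monotone games," arXiv:1904.01882.

[2] J. Koshal, A. Nedić and U. V. Shanbhag, "Single timescale regularized stochastic approximation schemes for monotone Nash games under uncertainty," *IEEE CDC*, 2010.

[3] T. Tatarenko and M. Kamgarpour, "Bandit learning in convex non-strictly monotone games," arXiv:2009.04258.

[4] T. Tatarenko and L. Wey Hacker, "Tikhonov regularization for monotone v-GNE problems with non-linear constraints," arXiv:2611.36188.

[5] M. Bravo, D. S. Leslie and P. Mertikopoulos, "Bandit learning in concave N-person games," arXiv:1810.01925.

[6] D. Drusvyatskiy, M. Fazel and L. J. Ratliff, "Improved rates for derivative free gradient play in strongly monotone games," arXiv:2111.09456.

[7] T. Tatarenko and M. Kamgarpour, "Convergence rate of payoff-based generalized Nash equilibrium learning," arXiv:2411.08595.

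[8] J. Dong, B. Wang and Y. Yu, "Uncoupled and convergent learning in monotone games under bandit feedback," arXiv:2408.08395.

[9] C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," arXiv:2604.16087.

[10] R. Maulen-Soto, J. Fadili and H. Attouch, "Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces," arXiv:2403.06708.

[11] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[13] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, 2003.

[14] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

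[15] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, 1976.

[16] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

## Appendix

### A. Supporting Results

**Theorem 4** (special case of [16]). Let $X_t\ge0$ be adapted to $\mathcal F_t$, with $\mathrm E[X_{t+1}\mid\mathcal F_t]\le X_t+b_t$ for summable constants $b_t\ge0$. Then $X_t$ converges almost surely to a finite limit.

**Lemma 7.** Suppose two games differ only in the costs of at most three players, by at most $\eta$ everywhere, and these players have noisy payoffs. Under any procedure, the two laws of the first $T$ rounds are within $\eta\sqrt{I_fT}$ in total variation.

*Proof.* We may assume $I_f\eta^2\le1$. For $|b|\le\eta$, the Cauchy–Schwarz inequality gives
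$$\int\big(\sqrt{f(\tau-b)}-\sqrt{f(\tau)}\big)^2d\tau\le I_f\eta^2/4.$$
So, given the past, the two laws of each affected observation have Hellinger affinity at least $1-I_f\eta^2/8$. All other conditional laws coincide.

Integrating backward from the last observation, the affinity $\mathcal A$ of the two histories is at least $1-3TI_f\eta^2/8$. By Le Cam's inequality [12], the total variation is at most $\sqrt{1-\mathcal A^2}\le\sqrt{2(1-\mathcal A)}$. ∎

**Lemma 8.** Let $\delta\in(0,1]$, and let $\Phi:[-K,K]^n\to[\delta,\infty)$ be convex and $2$-Lipschitz. Suppose a query at $w$ returns an answer in $[\Phi(w),\Lambda\Phi(w)]$. Then $O(\log^n(2/\delta))$ queries suffice to obtain an answer of at most $3^n\Lambda\min\Phi$. The implied constant depends only on $n,K,\Lambda$.

*Proof.* First let $n=1$, and put $m=\lceil8\Lambda\rceil$. On the current interval, of length $\ell$, query $m+1$ equally spaced points, including the endpoints. Let $p$ have the smallest answer $\hat\Phi(p)$. Keep the part of the interval within $\ell/4$ of $p$. Stop after the first stage with $\ell\le\delta$.

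Fix a minimizer $w^\circ$. If it belongs to the last interval, every point queried there has $\Phi\le\min\Phi+2\delta\le3\min\Phi$.

Otherwise, at the stage that discards it, $|p-w^\circ|>\ell/4$. Some grid point $p'$ between $w^\circ$ and $p$ is within $\ell/m$ of $w^\circ$. By convexity,
$$\hat\Phi(p)\le\Lambda\Phi(p')\le\Lambda\min\Phi+\frac{4\Lambda}{m}\Phi(p)\le\Lambda\min\Phi+\tfrac12\hat\Phi(p).$$
Thus $\hat\Phi(p)\le2\Lambda\min\Phi$.

For $n>1$, apply the one-dimensional search to the minimum of $\Phi$ over the last $n-1$ coordinates. This function is convex, $2$-Lipschitz and at least $\delta$. By induction, it can be evaluated within a factor $3^{n-1}\Lambda$. ∎

### B. Verification of Lemma 4

*Costs.* The mapping $M=M^\pm$ is bounded by an absolute constant, so the costs (7) grow at most linearly. By Lemma 3, each cost is convex in its owner's action.

The function $1-\omega^2$ is continuously differentiable. Hence $M_i$ is continuously differentiable off finitely many planes. The normal of each such plane is either a frame vector with nonzero $i$th entry, or one of $e_s\pm re_u$. The latter vectors have no zero entry, since $0<r<1/2$. Every line of integration in (7) therefore meets these planes in finitely many points. As $M$ is Lipschitz, dominated convergence shows that $J_i^\pm$ is continuously differentiable.

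*Distance to $S^\pm$.* By (6), $M$ vanishes on $S^\pm$. Let $x\in A$ and $x'=\mathrm{Proj}_Rx$. In the notation of Lemma 3,
$$M(x)=W(x)+H(Z-\chi P),\qquad\chi P\in B.$$
If $Z_j$ lies outside the $j$th side of $B$, then $Z_j-\chi P_j$ has the sign of the corresponding frame component of $W(x)$. It follows that $\|x-x'\|\le\|M(x)\|$, and so $\|M(x')\|\le5\|M(x)\|$.

Let $\zeta\le1$ be the distance from $Z(x')$ to $Y^\pm$, measured along the first axis. The $e_s$-component of $M(x')$ has absolute value $\nu\zeta/2$ for Type I and $\nu\zeta$ for Type II. The distance from $x'$ to $S^\pm$ is at most $\delta\zeta\le(\nu\zeta)^q$. Hence
$$\mathrm{dist}(x,S^\pm)\le\|M(x)\|+\big(10\|M(x)\|\big)^q.\tag{10}$$

*Error bound.* Let $x\in SOL(A,M+e)$ and $a\in S^\pm$. Since $\|a\|\le3/2$, the ball of radius $1/2$ about $a$ lies in $A$. Test the variational inequality on this ball. Using monotonicity, $M(a)=0$ and $\mathrm{diam}\,A<7$, we get
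$$\tfrac12\|M(x)+e\|\le(M(x)+e,a-x)\le(e,a-x)\le7\|e\|.$$
Thus $\|M(x)\|\le15\|e\|$, and (10) gives
$$\mathrm{dist}(x,S^\pm)\le\min\{7,\ 15\|e\|+(150\|e\|)^q\}\le165\|e\|^q.$$
For $e=0$, this identifies the equilibrium set as $S^\pm$. For general $e$, it is Assumption 3. ∎
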